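# Local Enough To Win: Order-Optimal Consensus in the Contamination Game from a Circular Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contamination game, opaque disk robots adopt the majority state in view, and an adversary steers every robot that is currently contaminated. Moshe and Agmon argued that the best centralized behavior is out of reach of anonymous, oblivious, silent robots without common coordinates. We show that, given coin flips and a prearranged start, such robots tolerate as many adversaries as a centralized player, up to a constant factor. The setting is a square arena with synchronous rounds, exact sensing and the same small step length for both sides.

Let $R$ be the sensing range in robot radii, and let $n$ lie between a large constant and a small multiple of $R$. Then $n$ robots on a suitable circle, with one more at its center, convert with probability one any $n/8$ adversaries that start sufficiently far outside it. They never lose a member. Conversely, $O(\min(\nu,R))$ adversaries prevent consensus against every strategy for $\nu$ robots that start within distance $R$ of the arena's center. In a large enough arena, one adversary prevents consensus against every deterministic strategy with local sensing.

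## 1 Introduction

The members of a robot swarm often have to agree using short-range sensors and little else. The contamination problem (Avrahami and Agmon, 2019) asks for agreement when part of the swarm works against it. Each robot is healthy or contaminated and takes the state of the majority that it sees. A robot that changes state changes sides, so every loss strengthens the opponent.

Moshe and Agmon (2022) studied this problem for opaque disks, as a two-player game. They rated a stationary formation by the number of attackers needed to conquer it, and proposed the dense circle as the best formation. They then showed that deterministic, anonymous, oblivious, silent robots without common coordinates cannot move a uniform circle. They concluded that such robots must settle for less than a centralized player. Their own protocol adds identifiers, memory, messages, common coordinates and a random schedule. It is evaluated by simulation, and none of the reported games ended in consensus.

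This leaves the basic questions open. Can the healthy side force consensus against an adversary that moves? How many adversaries can it tolerate? How much is lost by following a local rule?

We answer these questions up to constant factors, for a swarm that moves in small steps and starts gathered in a formation of its choice. A local rule loses only a constant factor, provided that it may flip coins.

## 2 Contributions

All results concern the game of Section 4.1. It has synchronous rounds, exact sensing and steps of at most $1/20$ of a robot radius. The sensing range $R$ is large, and the arena is a square of side $L\ge5R$.

Our main result is a local strategy that forces consensus (Theorem 10). It starts from a uniform circle of $n$ robots with one robot at the center, where $n$ lies between a large constant and a small multiple of $R$. It defeats $n/8$ centrally controlled adversaries that start at distance at least $0.572R$ from the center. For step length $v$ and fixed $L/R$, the expected time is polynomial in $R/v$. To our knowledge, no strategy, local or centralized, had been proved to force consensus in this game.

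The number of adversaries has optimal order. If $\nu$ healthy robots start within distance $R$ of the arena's center, then $O(\min(\nu,R))$ adversaries prevent consensus even against a centralized player (Theorem 4). The coins are necessary once $L\ge80\nu R$, even for robots with identifiers, memory, messages and common coordinates (Theorem 5).

The main idea is to keep the adversary away by conversion. A robot that comes near the circle is converted and stops. Two difficulties remain. A convert can shield contaminated followers from view, so converts are brought in one at a time. Converts can also jam one another, so we must find one that is free to move and that the adversary cannot obstruct.

## 3 Related Work

Resilient consensus (LeBlanc et al., 2013) and fault-tolerant gathering (Agmon and Peleg, 2006) assume a bounded set of faulty agents. In the contamination game the faulty set can grow, and its members change the observation graph by hiding robots from one another.

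Our local robots follow the oblivious model of Suzuki and Yamashita (1999). Without adversaries, uniform circle formation was solved by Flocchini et al. (2017), and flocking behind a leader was studied by Gervasi and Prencipe (2004). The closest construction is the TuringMobile of Di Luna et al. (2017), a prearranged group of oblivious point robots that stores numbers in its shape and gathers other robots. We borrow the idea of storing a command in a position. The TuringMobile requires that other robots do not come close enough to disrupt it. Our formation must enforce this against robots that try to disrupt, hide or imitate it.

Our search for distant adversaries adapts the analysis of greedy pursuit by Alexander et al. (2010). The idea that a random motion imitates a pursuer with positive probability appears in work on shy couplings (Bramson et al., 2012). Theorem 5 adapts the isoperimetric argument for offline pursuit of Brass et al. (2009) and Berger et al. (2009).

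## 4 The Game and the Wheel Formation

We first fix the rules of the game. We then introduce our formation and determine which robots it converts.

### 4.1 Preliminaries

Robots are closed disks of radius 1, identified with their centers. The centers are at least 2 apart and lie in a square $A$ of side $L\ge5R$. We write $R=S_{max}$ and assume $S_{min}\le R/3$. Two robots *see* each other if their distance lies in $(S_{min},R)$ and the segment between them meets no third robot. The *view* of a robot consists of itself, the robots it sees, and the boundary of $A$ within distance $R$.

The sensing of robots and the majority rule are those of Moshe and Agmon. They leave speeds and collisions unspecified, and we model their time-continuous game by small steps. Fix $0<v\le1/20$.

> **One round.** First, all robots simultaneously take the majority state in their views, with ties resolved as healthy. Next, every robot selects a straight step of length at most $v$, and the adversary selects the steps of those now contaminated. Finally, the steps are executed one at a time, in an order chosen by the adversary. A step is cancelled if it would leave $A$ or make two disks overlap along the way.

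The adversary knows everything except future coin flips. *Consensus* means that all robots are healthy. Once reached, it is permanent.

**Definition 1.** A strategy is *local* if each healthy robot selects its step by the same randomized function of its current view, given in an arbitrary private orthonormal frame. A strategy is *centralized* if the healthy steps may depend on the entire history of the game.

**Definition 2.** The *home disk* has radius $R$ and is concentric with $A$. The *resilience* of a class of strategies with $\nu$ robots is the largest $m$ with the following property. Some strategy in the class, from some placement of at most $\nu$ healthy robots in the home disk, reaches consensus with probability one against every adversary with at most $m$ robots placed outside that disk.

### 4.2 The Wheel

Throughout, $n_0$ is a sufficiently large absolute constant, $\delta>0$ is a sufficiently small one, and $R\ge n_0/\delta$. Fix $n$ with $n_0\le n\le\delta R$, and put

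$$a=0.4R,\qquad b=1.43a,\qquad \gamma=2\pi/n,\qquad \sigma=a\gamma,\qquad \varepsilon=v/n .$$

Thus $n$, $\sigma$ and $a$ are as large as we need. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Given a center $c$, the *radius* $\rho(p)$ of a point is its distance from $c$, and its *bearing* is its direction from $c$.

**Definition 3.** A *wheel* with center $c$ consists of a *pilot* of radius at most $v$ and of *members* of radius $a-\varepsilon$, $a$ or $a+\varepsilon$. The bearings of the members differ pairwise by at least $\gamma/5$. Among the members are $n$ *founders* with equally spaced bearings, and the others are *recruits*. A member is *flagged* if its radius is not $a$. Robots not in the wheel are *outsiders*.

The game has $n+1+m$ robots, with $m\le n/8$. If there are $k$ recruits, there are $m-k$ outsiders. Let $B$ be the open disk of radius $b-0.3$ about $c$.

**Definition 4.** A configuration is *intact* if the robots of the wheel are healthy and $B$ contains no outsider, with the possible exception of one designated outsider, the *walker*. The walker must have radius greater than $a+\varepsilon$ and a bearing at least $\gamma/5$ from that of every member.

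### 4.3 What the Wheel Converts

An outsider sees much of the wheel unless other outsiders stand just in front of it. For a point $p$, let $C(p)$ be the set of points $u$ such that $2\le|u-p|\le a/100$ and the angle between $u-p$ and $c-p$ is at most $74^\circ$.

**Definition 5.** An outsider $p$ is *exposed* if $\rho(p)\le1.431a$ and $C(p)$ contains no outsider, except possibly the walker.

**Lemma 1.** *In an intact configuration, every outsider of radius at most $b+0.1$ is exposed.*

*Proof.* If $u\in C(p)$ and $d=|u-p|$, then

$$\rho(u)\le\rho(p)-d\cos74^\circ+\frac{d^2}{2\rho(p)}\le\rho(p)-0.27d<b-0.3 .$$

Hence $C(p)\subseteq B$. ∎

**Lemma 2.** *In an intact configuration with $k$ recruits:*

1. *Every member sees the pilot and at least $n/2$ founders.*
2. *An exposed outsider whose bearing is at least $\gamma/6$ from that of every member sees the pilot, unless the walker is in between.*
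3. *Every exposed outsider sees at least $n/8-k+20$ founders.*

*Proof.* We treat members as lying on the circle of radius $a$. All margins below absorb the error $\varepsilon$.

*Part 1.* The segment from a member to the pilot has length in $(S_{min},R)$ and stays within $v$ of the member's ray from $c$. The other members and the walker are at distance $\Omega(\sigma)$ from that ray, and the other outsiders lie outside $B$. So the member sees the pilot.

A member $p$ has $2n/3-O(1)$ founders $f$ at distance at least $a$, and all are within range. A point $w$ of the circle lies at distance $|w-p|\,|w-f|/(2a)$ from the line $pf$. This is $\Omega(\sigma)$ if the bearing of $w$ is at least $\gamma/5$ from those of $p$ and $f$. Hence no member hides $f$. Neither does the walker, which could matter only within distance 2 of the circle. The pilot hides $O(1)$ founders.

*Part 2.* Let $p$ be exposed. Consider a segment from $p$ to a point of radius at most $a+\varepsilon$, making an angle of at most $43^\circ$ with $c-p$. We claim that it meets no outsider $u$ other than $p$ and the walker.

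Such a $u$ could meet the segment only at a point of radius at least $b-1.3$. The radius is convex along the segment, and is below $b-1.3$ both at distance $a/200$ from $p$ and at the far end. Hence $|u-p|\le a/100$. The disk of $u$ subtends a half-angle of at most $30^\circ$ at $p$, so $u\in C(p)$, a contradiction.

Apply the claim to the segment from $p$ to the pilot. Its length lies in $(S_{min},R)$, and the members are at distance $\Omega(\sigma)$ from it. This proves Part 2.

*Part 3.* Write $\rho=\rho(p)=\lambda a$, where $1<\lambda\le1.431$. A ray from $p$ at angle $\theta\in[-42^\circ,42^\circ]$ to $c-p$ meets the circle at a near point and a far point. Put $\beta=\arcsin(\lambda\sin\theta)$, so $|\beta|<74^\circ$. Relative to the bearing of $p$, the near point has bearing $\beta-\theta$ and the far point has bearing $\pi-\beta-\theta$.

The distance to the far point is $a(\lambda\cos\theta+\cos\beta)$, which is at most $2.431a<R$. It is also at least $a>S_{min}$: either $\lambda\ge1.37$ and $\lambda\cos\theta\ge1$, or else $\cos\beta\ge0.35$.

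As $\theta$ ranges over an interval $I$, the far point sweeps an angle that exceeds the angle swept by the near point by exactly $2|I|$. Therefore

$$\#\{\text{founders on the far arc of }I\}-\#\{\text{founders on the near arc of }I\}\ \ge\ n|I|/\pi-2. \tag{1}$$

The walker, if it is not $p$, blocks at most $60^\circ$ of directions. Remove these from $[-42^\circ,42^\circ]$, with a margin of $0.25^\circ$ on each side. At most two intervals remain, of total length at least $23.5^\circ$, which exceeds $0.13\pi$ radians. By the claim in Part 2, a founder on their far arcs can be hidden only by a member or by the pilot.

Since $d\beta/d\theta$ is bounded, the directions from $p$ to the far founders are $\Omega(1/n)$ apart. A robot at distance $d$ from $p$ thus hides at most $1+O(n/d)$ of them. In particular, the pilot hides $O(1)$.

Our rays cross the circle at an angle of at least $16^\circ$, and members are $\Omega(\sigma)$ apart. So a member that hides a far founder lies within $O(1)$ of the corresponding near point. It is therefore a founder on one of the two near arcs, one of at most four other founders, or a recruit.

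The whole near arc has length $O(\rho-a)$, so there are $O(1+(\rho-a)/\sigma)$ such members. Each is at distance $\Omega(\sigma+\rho-a)$ from $p$. Indeed, if $\rho-a<\sigma$, then $p$ is the walker and the condition on its bearing applies. The terms $O(n/d)$ thus sum to $O(n/\sigma)$. By (1), $p$ sees at least

$$0.13n-k-O(1+n/\sigma)\ \ge\ n/8-k+20$$

founders. ∎

The same count prevents the adversary from imitating the wheel. Define the *score* of a point, for a given robot, as the number of robots in its view at distance $a-\varepsilon$, $a$ or $a+\varepsilon$ from that point.

**Lemma 3.** *In an intact configuration, the pilot, the members and the exposed outsiders each have a strict healthy majority in view. For each of them, $c$ is the unique point of maximum score.*

*Proof.* By Lemma 2, each of them sees at least $m-k+20$ founders, whereas at most $m-k$ robots are contaminated. For $c'\ne c$, the three circles about $c'$ meet the three circles about $c$ in at most 18 points. Adding the pilot and the outsiders, the score of $c'$ is at most $m-k+19$. ∎

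## 5 Bounding the Resilience

Before designing a local strategy, we determine what a centralized player could hope for. A small swarm cannot convert a larger wheel. A large swarm can be imprisoned by a wall that stays in place even after it is converted.

**Theorem 4.** *There is an absolute constant $C_1$ such that, against $\nu\ge1$ healthy robots starting in the home disk, at most $C_1\min(\nu,R)$ adversaries starting outside it can prevent consensus forever, whatever the healthy strategy.*

*Proof.* In both cases below, the adversary keeps all its robots still.

Suppose that $\nu\le\delta R/8$. The adversary places a contaminated wheel with $n=\max(8\nu,n_0)$ founders, centered at distance $2R$ from the center of $A$. The majorities in Lemma 3 are strict, so Lemmas 1–3 hold with the two states exchanged. Every outsider that reaches radius $b+0.1$ or less is contaminated and stops. Hence no outsider enters $B$, and the wheel stays contaminated.

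For $\nu>\delta R/8$ it suffices to use $7R$ robots. Put $N=\lceil\pi(R+3)\rceil$ *inner* robots at the vertices of a regular polygon of side 2, concentric with the home disk. Its circumradius is at least $R+3$. Outside each side, put an *outer* robot touching both endpoints of that side.

Every inner robot touches four robots, and the angles between consecutive contact directions are all less than $180^\circ$. Any step has a positive component toward one of the four and is cancelled. So while the outer robots stand still, the inner robots cannot move, whatever their state, and the healthy swarm stays inside.

Consider an outer robot $o$, its inner neighbors $i^\pm$ and its outer neighbors $o^\pm$. All robots lie in the convex hull of the outer ones. A segment from $o$ to any robot other than these four therefore crosses the path $o^-i^-i^+o^+$, which is covered by their disks. Thus $o$ sees at most these four robots.

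If $o$ sees an inner neighbor, then $S_{min}<2$. It then also sees $o^\pm$, since they are at distance less than 3 and no third disk can meet so short a segment. In every case $o$ has a strict contaminated majority in view. By induction, the outer robots stay contaminated forever. ∎

## 6 A Distributed Strategy for Consensus

We first show that a local strategy needs randomness. We then describe the wheel strategy, prove that the wheel is never damaged, and prove that it absorbs every outsider.

### 6.1 Impossibility for Deterministic Strategies

**Theorem 5.** *Let $L\ge80\nu R$. Suppose that $\nu\ge1$ healthy robots start in the home disk, and that their steps are determined by everything they have jointly observed. Then one adversary, starting outside the home disk, can prevent consensus forever.*

*Proof.* Fix the private frames and the order of the steps, and run the strategy without an adversary. Let $D_t$ be the set of points at distance less than $3R$ from some robot at the start of round $t$. Put $X_0=A\setminus D_0$. Let $X_{t+1}$ consist of the points of $A\setminus D_{t+1}$ within distance $v$ of $X_t$.

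We show by induction that $X_t$ has area at least $L^2/2$, which is clear for $t=0$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $\Phi(r)$. The map $\Phi\times\Phi$ is $(2\pi)^{-1/2}$-Lipschitz and carries Gaussian measure to area on the unit square. Hence the $v$-neighborhood of $X_t$ in $A$ has area at least

$$L^2\,\Phi(\sqrt{2\pi}\,v/L)\ge L^2/2+vL/2 .$$

A point of this neighborhood that belongs to $D_{t+1}$ lies at distance between $3R-2v$ and $3R$ from some robot. Such points have total area at most $12\pi\nu Rv\le vL/2$, which completes the induction.

The sets $X_t$ are compact and nonempty. By compactness, there is an infinite path with steps at most $v$ that lies in $X_t$ at every time $t$. A contaminated robot on this path neither sees nor affects any other robot. ∎

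### 6.2 The Wheel Strategy

Put $q=v/a$, and let $K$ be the square of points of $A$ at distance at least $a+1$ from its boundary.

Every healthy robot takes the point of maximum score as $c$. It acts as the pilot if its radius is at most $v$, as a member if its radius is $a$ or $a\pm\varepsilon$, and as an outsider otherwise. It classifies the robots in its view in the same way. If the maximum is not unique, or an instruction is undefined or infeasible, it stays. Outsiders that are not exposed may compute a false center, so the proofs allow them to move arbitrarily.

The pilot stands at $c+z$, and its offset $z$ is the current *command*.

| Command | Offset |
|---|---|
| idle | $z=0$ |
| turn | $z$ has length $v/8$ and bearing $\gamma/4$ from that of a founder |
| call with *destination* $g$ | $z=\frac{v}{4a}(g-c)$, where $a\le\rho(g)\le1.431a$ |
| cruise | $z$ has length $v$ |

#### 6.2.1 Outsiders

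If an outsider sees the pilot and the command is a call whose destination is within distance $v$, it steps to the destination. Otherwise it stays.

During a call, we designate as the walker the outsider within distance $v$ of the destination, if there is one. Other rounds have no walker. An *intruder* is an outsider of radius less than $b$.

#### 6.2.2 Members

During a cruise, a member steps by $z$. If it is unflagged and sees an outsider of radius less than $b-0.1$, it flags itself by adding a radial shift of $+\varepsilon$ or $-\varepsilon$, provided that one of these keeps the step within length $v$.

During any other command, a member moves to radius $a+\varepsilon$ if it sees an intruder, and to radius $a$ otherwise. During a turn it also rotates about $c$ by the angle $v/(2a)$, in the sense leading from the nearest founder bearing to the bearing of $z$. By Lemma 2, it can recognize the founder bearings as the most frequent class modulo $\gamma$ among the members in view.

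#### 6.2.3 The Pilot

A point is *open* if its bearing is at least $\gamma/4$ from the bearing that every member will have after the current round.

A *heading* at a point $p$ is a unit vector $e$ whose ray from $p$ passes within $a/100$ of $c$. Its *lane* is

$$\Lambda(p,e)=\{p+ye+xe^\perp:\ 0<y<3,\ |x|<2\}.$$

For $\rho(p)>a$, any two headings at $p$ differ by less than $0.021$ radians, so their lanes lie within $0.1$ of each other. Moreover,

$$\rho(p+ye+xe^\perp)\le\rho(p)+0.03-0.99y\qquad(0\le y\le4,\ |x|\le2). \tag{2}$$

A heading is *clear* if the pilot sees no outsider in its lane, apart from the robot being called. The point $p$ is *callable* if $a<\rho(p)\le1.431a$ and it has a clear heading.

To *call* $p$, the pilot takes a clear heading $e$ whose ray passes closest to $c$. One exists because the clear headings form a compact set. It then issues a call with destination $p+ve/2$. If $\rho(p)\le a+v$, the destination is instead the point of radius $a$ on the segment $pc$.

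The pilot selects the next command by the first applicable line below, and steps to the corresponding offset from the next center.

> **Algorithm 1 (pilot).**
>
> 1. If the command is a call with destination $g$, an outsider in view is within $v$ of $g$, the point $g$ is callable, and $g$ is open or has radius less than $b-0.1$: call $g$.
> 2. If some member is flagged: when the command is a turn, make an *attempt* with probability $q$. An attempt picks a uniformly random outsider in view, if any, and calls its position if that is open and callable. If no call results, turn, keeping the sense if already turning.
> 3. If the command is a turn or a call: idle.
> 4. Cruise. If already cruising and the same $z$ keeps the center in $K$, keep $z$ with probability $1-q$. Otherwise draw $z$ uniformly among the vectors of length $v$ that keep the center in $K$.

The pilot's step has length at most $v$. During a cruise or an idle round, it equals the new offset. Otherwise it is the difference of two offsets of length at most $0.36v$.

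A *run* is a maximal sequence of consecutive calls. It lasts $O(1/q)$ rounds, because the radius of the destination drops by $\Omega(v)$ in every round.

### 6.3 The Wheel Stays Intact

The pilot does not see every outsider. The next lemma gives a condition under which its test of a lane is nevertheless reliable.

**Lemma 6.** *Suppose that rounds $t-1$ and $t$ start intact, that in round $t-1$ the pilot calls $p$ with heading $e$, and that an outsider stands at $p$ when round $t$ starts. Suppose also that, in both rounds, every outsider within $0.1$ of $\Lambda(p,e)$ is exposed. Then no other outsider lies in this lane during round $t$, and the robot at $p$ sees the pilot and reaches the destination.*

*Proof.* The center is fixed in both rounds, and the robot at $p$ is the only possible walker in either. Suppose that another outsider $w$ lies in the lane during round $t$. It started both rounds within $2v\le0.1$ of the lane, so it was exposed and did not move. Hence it was already in the lane in round $t-1$.

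In that round, its bearing was at least $\gamma/5-O(1/a)\ge\gamma/6$ from those of the members. The walker, if there was one, was within $v$ of $p$, so by (2) its radius was at least $\rho(w)-0.1$. A robot that hides $w$ from the pilot has radius less than $\rho(w)-1$. By Lemma 2 the pilot therefore saw $w$, contradicting that $e$ was clear.

In round $t$ the robot at $p$ is exposed and is the walker. By Lemmas 2 and 3 it is healthy, sees the pilot and obeys. A robot outside the lane cannot obstruct a step of length $v/2$ along $e$, and the members are far away. If $\rho(p)\le a+v$, no robot is near $p$ at all. The step stays in $A$ by convexity. ∎

An *initial position* is an intact configuration with $c\in K$, command idle, no flags, no recruits, and all outsiders at radius at least $b$.

**Lemma 7.** *From an initial position, every round starts intact, whatever the adversary and the coins do.*

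*Proof.* We use induction on the round $t$, and also prove the following.

(∗) A walker that starts a round at radius less than $b-0.1$ reaches the destination. It is then either a recruit or the walker of the next round.

By Lemma 3, the pilot and the members stay healthy and use the true center. They are far from all other robots and stay inside $A$, so their steps are never cancelled. Lemmas 1 and 3 also give:

(∗∗) An outsider of radius at most $b+0.1$ moves only if it is the walker, and then only to the destination.

Every other outsider ends the round at radius greater than $b$. Let $\mu$ be the minimum of $b$ and the radii of the outsiders. It follows that $\mu$ drops by at most $v$ per round.

*Round $t$ is a cruise.* Then no member was flagged at the start of round $t-1$. We claim that $\mu\ge b-0.1$ at the start of round $t-2$. Otherwise, by Lemmas 1 and 2, at least 20 founders saw an outsider of radius less than $b-0.1$ in that round.

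Such a founder fails to flag itself only during a cruise, and only if its outward unit vector $u$ satisfies $|z\cdot u|<\varepsilon/2$. Since $\varepsilon=v/n$, this holds for at most two founders. So some founder was flagged in round $t-1$, a contradiction.

Hence $\mu\ge b-0.1-3v>b-0.3$ after round $t$. In the first two rounds, this bound follows from the initial position.

*Round $t$ is not a cruise.* Only the walker can enter $B$. If it starts at radius at least $b-0.1$, it ends outside $B$. Suppose that it starts at a smaller radius. Let $p$ be the point called in round $t-1$, with heading $e$.

The walker is within $2v$ of $p$, so it is the robot that the pilot was calling. We claim that it stands exactly at $p$. If the call came from line 2, the robot stood at $p$ and did not move, by (∗∗). If it came from line 1, the robot was the walker of round $t-1$, with destination $p$. If it started that round below radius $b-0.1$, it reached $p$ by (∗). Otherwise it must have moved, and so reached $p$ by (∗∗).

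By (2), points within $0.1$ of $\Lambda(p,e)$ have radius less than $b+0.1$. So Lemmas 1 and 6 apply, the pilot sees the walker, and the walker reaches the destination $g$. If $\rho(g)=a$, it is a recruit. Otherwise $a+\varepsilon<\rho(g)<b-0.1$, and (2) gives

$$\Lambda(g,e)\subseteq\Lambda(p,e)\cup B .$$

Thus $e$ is a clear heading at $g$, and line 1 continues the run. This proves (∗).

*Bearings.* The members do not rotate during a run. The first point called in a run is open, and so is every called point of radius at least $b-0.1$. At radius at most $b-0.4$, the radial lane lies in $B$, so the heading is radial. Every destination therefore has a bearing within $1/a$ of that of an open point. Hence walkers and new recruits have bearings at least $\gamma/4-2/a\ge\gamma/5$ from those of the existing members. ∎

### 6.4 Reaching Consensus

Call a round *locked* if it is not a cruise, some member is flagged, and there is an intruder. A locked round is followed by locked rounds until a recruitment occurs. Indeed, the pilot does not cruise, the intruder can move only inward, and the founders that see it are flagged.

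The intruder itself may be jammed between its neighbors, like the inner robots of Theorem 4. We therefore look for another outsider that is free to move.

**Lemma 8.** *From a locked round, the expected number of rounds until a recruitment is $O(m/q^2)$.*

*Proof.* Any current run ends within $O(1/q)$ rounds, in a recruitment or a turn. It suffices to show that, from a locked turning round, a recruitment follows within $O(1/q)$ rounds with probability $\Omega(q/m)$.

*Choosing a robot.* Use coordinates $(x,h)$ with origin $c$ in which some intruder is $p_0=(0,h_0)$, where $0<h_0<b$. For $p=(x_p,h_p)$, let

$$U(p)=\{(x,h):\ |x|<a/25,\ \ 0<h<h_p,\ \ |x-x_p|<3+10(h_p-h)\}.$$

As long as $U(p_j)$ contains an outsider, let $p_{j+1}$ be one. The heights decrease strictly, so after fewer than $m$ steps we reach an outsider $p$ such that $U=U(p)$ contains none.

Let $(x,h)$ be $p$ or any point of $U\setminus B$. Summing along the chain gives $|x|\le3m+10(h_0-h)$. Its radius $\rho$ is at least $b-0.3$, so

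$$h\ge\rho-x^2/\rho\ge b-0.3-|x|/35 .$$

Together these inequalities give

$$|x|\le5m+5\le a/1000. \tag{3}$$

*The adversary cannot enter $U$.* We claim that, while $U$ contains no outsider other than the walker, every outsider $w$ within $0.2$ of $U$ is exposed. By Lemma 1 we may assume $\rho(w)>b+0.1$. Then $w$ is within $0.2$ of a point $w'\in U\setminus B$. By (3), $\rho(w)\le1.431a$, and the direction of $c-w$ is within $0.1^\circ$ of $e=(0,-1)$.

A point of $C(w)$ at distance $d\ge2$ from $w$ is lower than $w'$ by at least $0.27d-0.2\ge0.17d$. Its horizontal distance from $w'$ is at most $1.1d$, which is less than ten times this drop. It also has $|x|<a/25$ and $h>0$. So $C(w)\subseteq U$, which proves the claim.

Consequently, while no call is made, $p$ stands still and nobody enters $U$. While that robot is the walker, nobody else enters $U$.

*Starting the run.* Some gap between consecutive founders contains no recruit. The wheel turns by $q/2$ per round in a fixed sense. Absent attempts, within $O(1/q)$ rounds the middle of this gap comes within angle $q$ of the bearing of $p$. The pilot then sees $p$, by Lemma 2. With probability at least

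$$(1-q)^{O(1/q)}\,q/m=\Omega(q/m),$$

its first attempt occurs in that round and picks $p$.

*Completing the run.* By (3), $e$ is a heading at $p$. Its lane lies in $U$, so the open point $p$ is called. Inductively, every point $p'=(x',h')$ called in the run satisfies

$$|x'-x_p|\le0.03(h_p-h')\qquad\text{and}\qquad|x'|\le|x_p|+1 .$$

Indeed, these bounds make $e$ a heading at $p'$ whose lane lies in $U$. The chosen heading is within $0.021$ radians of $e$, which preserves the first bound. Its lane is within $0.1$ of $U$, so Lemma 6 shows that the pilot sees the walker and the step succeeds.

Once $h'\le h_p-0.2$, the radial lane lies in $U$, and all further headings are radial. This preserves the second bound. It also shows that the bearing changes by less than $1/a$ in total, so all points of the run are open. Line 1 therefore continues the run until the robot is recruited. ∎

It remains to catch outsiders that keep their distance. They are as fast as the wheel and may be out of its sight.

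**Lemma 9.** *While an outsider remains, the expected number of rounds until a recruitment or a locked round is at most $C'/q$, where $C'$ depends only on $L/R$.*

*Proof.* Call a cruise without flags *free*. If a free round is not followed by a free round, then a member saw an outsider of radius less than $b-0.1$. That outsider stands still, and the center moves by $2v\le0.1$ before the wheel stops. So a locked round follows within two rounds.

*Reaching a free round.* Wait for any current run to end. With probability at least $1/2$, no attempt is made in the next six rounds. An idle round is followed by a turn or a cruise, and a cruise with flags is followed by a turn. If a turning round has an intruder, the next round is locked. If it has none, the flags go down and a free round follows within three rounds.

It therefore suffices to show that a sequence of free rounds ends within a bounded multiple of $1/q$ rounds, with probability bounded below. Both bounds may depend on $L/R$.

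*Stages.* Divide the free rounds into stages of $M=\lfloor1/(500q)\rfloor$ rounds. Put

$$s=Mv\le a/500,\qquad Z=\lceil2L/s\rceil,\qquad J=128Z^3,\qquad\eta=1/J .$$

Then $Z=O(L/R)$. Let $K'$ be the square obtained by moving the sides of $K$ inward by $s$.

Fix an outsider. At the start of stage $j$, let $Y_j$ be its nearest point in $K'$ and let $P_j$ be the position of the pilot. Write $Y_j-P_j=d_ju_j$ with $|u_j|=1$. Projection onto $K'$ is 1-Lipschitz, so $|Y_{j+1}-Y_j|\le s$. We also have $d_j>2s$. Otherwise the outsider would have radius at most $\sqrt2(a+1+s)+2s+v<b-0.3$, contrary to Lemma 7.

In free rounds the pilot walks in $K$, and each of its steps equals the next offset. Call stage $j$ *lucky* if, in one of its first $\lfloor\eta M/4\rfloor+1$ rounds, the pilot draws a direction within angle $\eta/2$ of $u_j$ and keeps it to the end of the stage.

The walls never forbid this. Following such a direction for distance $d_j$ leads to a point within $\eta s/4+\eta d_j/2\le s$ of $Y_j$, hence to a point of the convex set $K$. Each of those first rounds produces such a draw with probability at least $q\eta/(2\pi)$. The draw is then kept with probability at least $(1-q)^M\ge1/2$. Given the past, each stage is therefore lucky, or ends the free sequence, with probability $\Omega(\eta^2)$.

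*The free sequence cannot outlast $J$ lucky stages.* In a lucky stage, $|P_{j+1}-P_j-su_j|\le\eta s$, and so

$$|d_{j+1}u_{j+1}-(d_j-s)u_j|\le(1+\eta)s .$$

Put $\Delta_j=d_j-d_{j+1}$. The square of the left side equals

$$(s-\Delta_j)^2+d_{j+1}(d_j-s)\,|u_{j+1}-u_j|^2 .$$

Since $d_{j+1}(d_j-s)\ge2s^2$, we obtain $|u_{j+1}-u_j|^2\le\Delta_j/s+3\eta/2$. Over $J$ consecutive lucky stages, this sums to

$$\sum_j|u_{j+1}-u_j|^2\le Z+3/2. \tag{4}$$

Now split these stages into $32Z^2$ blocks of $4Z$ stages. If all the $u_j$ in a block were within $1/2$ of the first, the pilot's displacement would be at least $4Z(1/2-\eta)s>Zs$. This exceeds the diameter of $A$. By the Cauchy–Schwarz inequality, each block therefore contributes at least $1/(16Z)$ to the sum in (4). The total is at least $2Z$, a contradiction.

Hence the free sequence ends within $JM+1$ rounds with probability at least $(\Omega(\eta^2))^J$, a bound that depends only on $L/R$. ∎

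We can now state the main result.

**Theorem 10.** *There are absolute constants $n_0$ and $\delta>0$ such that the following holds in the game of Section 4.1. Let $n_0\le n\le\delta R$ and $m\le n/8$. Suppose that $n$ healthy robots start equally spaced on a circle of radius $0.4R$, with one more at its center $c\in K$. Suppose that the other $m$ robots start in any states, at distance at least $0.572R$ from $c$. Then the wheel strategy, which is local, has the following properties against every adversary.*

1. *None of the $n+1$ robots is ever contaminated.*
2. *Consensus is reached with probability one. The expected number of rounds is at most $C(mR/v)^2$, where $C$ depends only on $L/R$.*

*Proof.* The start is an initial position, so Lemma 7 gives the first property and shows that recruits stay healthy. By Lemmas 8 and 9, each recruitment takes $C'/q+O(m/q^2)$ rounds in expectation. After $m$ recruitments, every robot belongs to the wheel. ∎

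Take $n=\min(\nu-1,\lfloor\delta R\rfloor)$ and center the wheel in the home disk. Comparing with Theorem 4 gives the following.

**Corollary 1.** *In the game of Section 4.1, for $\nu>n_0$ and $R\ge n_0/\delta$, randomized local strategies and centralized strategies both have resilience $\Theta(\min(\nu,R))$. The constants do not depend on $L$, $v$ or $S_{min}$.*

## 7 Conclusions and Future Work

For a swarm that starts gathered in a formation of its choice and moves in small steps, central control increases the number of tolerated adversaries by at most a constant factor. This does not contradict the symmetry argument of Moshe and Agmon, since the wheel has a central robot and uses coins. It shows that their obstruction does not limit the order of the resilience. In large arenas, randomness is what a swarm with local sensing cannot do without.

The result has several limits. The wheel is assumed to be assembled at the start, and we do not show how to assemble it from scattered positions under attack. The proof uses exact sensing, synchronous rounds and steps that are small compared with a robot. The constants are not optimized, and they do not cover the small ranges used in existing simulations. Our bound on $C$ is exponential in a power of $L/R$.

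Two questions seem the most important. The first is whether the ratio $8$ can be lowered to $1+o(1)$, so that any sufficiently clear majority forces consensus. The second is whether a much larger swarm, spread so widely that it cannot be imprisoned, can defeat more than $O(R)$ adversaries.
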